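# Best-Case Complexity and Arbitrarily Slow Convergence of a Hybrid Projection Method for Variational Inequalities in Banach Spaces

Claude

*Autonomous unpublished manuscript*

We study whether the hybrid projection method of Saewan, Kumam, and Wattanawitoon, applied to a variational inequality alone, can be fast for even one inverse-strongly monotone operator. Let $E$ be 2-uniformly convex and uniformly smooth, and let $d(E)$ be its Banach–Mazur distance to a Hilbert space. For every such operator on $E$ whose only zero is the origin, some unit initial point requires at least $c\,d(E)^2$ iterations to halve the error. Here $c$ depends only on the convexity constant. In $\ell_p^m$, $1<p<2$, the resulting order $m^{2/p-1}$ is attained. If $E$ is not isomorphic to a Hilbert space, convergence is arbitrarily slow for every inverse-strongly monotone operator on $E$ with a nonempty bounded zero set. For any constraint set and a unique solution, we prove that a rate exists exactly when the problem is well posed. The proofs compare the iterates with the resolvent path of the initial point.

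## 1. Introduction

Let $E$ be a nonzero real Banach space which is 2-uniformly convex and uniformly smooth, and let $J:E\to E^*$ be its normalized duality mapping. Put

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$

By 2-uniform convexity, there is a largest $\mu\in(0,1]$ such that

$$\phi(x,y)\ge\mu\|x-y\|^2,\quad \forall x,y\in E. \tag{1.1}$$

For an $L_p$ space of dimension at least two, $1<p\le2$, one has $\mu=p-1$; see [1, 2]. If $C$ is nonempty, closed, and convex, the *generalized projection* $\Pi_Cx$ is the minimizer of $\phi(\cdot,x)$ over $C$ [3].

We write $d(E)$ for the infimum of all $D$ for which some Hilbert norm $|\cdot|$ satisfies $D^{-1}\|x\|\le|x|\le\|x\|$ on $E$. Thus $d(E)=\infty$ when $E$ is not isomorphic to a Hilbert space, and $d(\ell_p^m)=m^{1/p-1/2}$ for $1<p\le2$.

A mapping $A:C\to E^*$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if

$$\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C. \tag{1.2}$$

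Such a mapping is $1/\alpha$-Lipschitz. The set of $q\in C$ with $\langle y-q,Aq\rangle\ge0$ for all $y\in C$ is written $\mathrm{VI}(A,C)$.

Iiduka and Takahashi [4] studied the weak convergence of $x_{n+1}=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n)$ to this set. Hybrid methods obtain strong convergence by projecting a fixed initial point onto outer approximations of the solution set. Examples are the CQ method of Matsushita and Takahashi [5] and the shrinking projection method [6, 7].

In 2010, Saewan et al. [8] combined these constructions for an equilibrium bifunction $f$ and two closed relatively quasi-nonexpansive mappings $T,S$. Their scheme starts from $x_0\in E$, $C_1=C$, and $x_1=\Pi_Cx_0$:

$$\begin{gathered}
w_n=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n),\qquad z_n=J^{-1}(\beta_nJx_n+(1-\beta_n)JTw_n),\\
y_n=J^{-1}(\alpha_nJx_n+(1-\alpha_n)JSz_n),\\
u_n\in C,\quad f(u_n,y)+\tfrac1{r_n}\langle y-u_n,Ju_n-Jy_n\rangle\ge0,\quad\forall y\in C,\\
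C_{n+1}=\{z\in C_n:\phi(z,u_n)\le\alpha_n\phi(z,x_n)+(1-\alpha_n)\phi(z,z_n)\le\phi(z,x_n)\},\\
x_{n+1}=\Pi_{C_{n+1}}x_0 .
\end{gathered}\tag{1.3}$$

Their Theorem 3.1 asserts strong convergence and gives no speed.

The mapping $T$ could already be the projection onto the solution set, so lower bounds for every $A$ must isolate the variational inequality. We take $T=S=I$ and $f=0$. Then $u_n=\Pi_Cy_n$, and the first inequality defining $C_{n+1}$ holds throughout $C$. Since $\alpha_n<1$, the scheme becomes

$$\begin{gathered}
w_n=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n),\qquad z_n=J^{-1}(\beta_nJx_n+(1-\beta_n)Jw_n),\\
C_{n+1}=\{z\in C_n:\phi(z,z_n)\le\phi(z,x_n)\},\qquad x_{n+1}=\Pi_{C_{n+1}}x_0 .
\end{gathered}\tag{1.4}$$

We call the parameters *admissible* if $a\le\lambda_n\le\mu\alpha$ and $0\le\beta_n\le1-\delta$ for some $a,\delta>0$. This includes the range $\lambda_n<c^2\alpha/2$ of [8], because [8, (2.1)] is the dual form of $\mu\ge c^2/2$. The extra hypothesis $\|Ay\|\le\|Ay-Au\|$ of [4, 8] is allowed but not needed here. Nakajo [9] removed it for a related hybrid method.

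Write $K=\mathrm{VI}(A,C)$. We say that (1.4) *has a rate* if there is a positive null sequence $\{\varepsilon_n\}$ such that $\operatorname{dist}(x_n,K)=O(\varepsilon_n)$ for every $x_0$. The sequence may depend on $A$, and the implied constant may also depend on $x_0$.

The definition printed in [8, (1.9)] is strong monotonicity, whereas the proof in [8] uses (1.2). An operator with both properties would give a rate. However, Borchard and Wachsmuth [10] proved that a Lipschitz strongly monotone operator on a ball exists only when $d(E)<\infty$. Related obstructions for gradients go back to Fabian, Whitfield, and Zizler [11]. These results remove a sufficient condition for a rate, but they give no lower bound for the iterates. In (1.4), a small residual does not by itself bound the next step, since that step depends on all previous cuts.

For Haugazeau's hybrid algorithm, Pang [12, Section 7] constructed particular slow instances. Dichotomies between uniform and arbitrarily slow convergence are known for linear iterations [13, 14], and arbitrarily slow convergence is classical for linear ill-posed equations [15]. Our lower bounds apply to each operator, linear or not. We prove the following.

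1. For every $A$ on $C=E$ with $K=\{0\}$, halving the error from all unit initial points takes at least $\mu^3d(E)^2/1336$ iterations. In $\ell_p^m$, $1<p<2$, a suitable operator attains this order in $m$ (Theorem 3.3).
2. For any $C$ and a unique solution, convergence is uniform on bounded sets if the problem is well posed. Otherwise it is arbitrarily slow (Corollary 3.5).
3. If $d(E)=\infty$, no problem with $C=E$ and a nonempty bounded solution set has a rate. This property characterizes the spaces with $d(E)=\infty$ (Corollaries 3.6 and 3.7).

Section 4 treats complementarity problems, box constraints, and maximal monotone operators.

## 2. Preliminaries

The assumptions on $E$ remain in force throughout. The mapping $J$ is bijective and uniformly continuous on bounded sets. By (1.1), $\langle x-y,Jx-Jy\rangle\ge\mu\|x-y\|^2$, so $J^{-1}$ is $1/\mu$-Lipschitz. We also have

$$(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2, \tag{2.1}$$

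$$\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle. \tag{2.2}$$

The conjugate form of (1.1) is

$$\|x^*+y^*\|^2\le\|x^*\|^2+2\langle J^{-1}x^*,y^*\rangle+\mu^{-1}\|y^*\|^2. \tag{2.3}$$

**Lemma 2.1** (Alber [3]). *A point $z\in C$ equals $\Pi_Cx$ if and only if $\langle y-z,Jx-Jz\rangle\le0$ for all $y\in C$. In that case, $\phi(y,z)+\phi(z,x)\le\phi(y,x)$ for all $y\in C$.*

**Lemma 2.2** (see Rockafellar [16]). *If $A:C\to E^*$ is monotone and continuous and $N_C$ is the normal cone mapping, then $A+N_C$ is maximal monotone with zero set $\mathrm{VI}(A,C)$. This set is nonempty when $C$ is bounded.*

*If $B$ is maximal monotone, then $B^{-1}0$ is closed and convex, and the graph of $B$ is sequentially weak–strong closed. For $t>0$, the resolvent $J_t=(J+tB)^{-1}J$ is single-valued and defined on all of $E$.*

**Lemma 2.3** (Kwapień [17]; see [18, Section 7.4]). *Let $\epsilon_i$ be independent uniform random signs. Suppose that all finite families $\{y_i\}$ in a Banach space $Y$ satisfy*

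$$b^{-2}\sum\|y_i\|^2\le\mathbb E\Big\|\sum\epsilon_iy_i\Big\|^2\le a^2\sum\|y_i\|^2 .$$

*Then $d(Y)\le ab$.*

For a maximal monotone $B$, put $|Bh|=\inf\{\|h^*\|:h^*\in Bh\}$. The next properties of the resolvent path are classical (compare [19]). We include a proof for completeness.

**Lemma 2.4.** *Let $B$ be maximal monotone, $q\in K=B^{-1}0$, and $x_0\in E$. Put $v_t=J_tx_0$, $\bar x=\Pi_Kx_0$, and $R=2(\|x_0\|+\|q\|)$. Then $\|Jx_0-Jv_t\|\le R$, the path $t\mapsto v_t$ is continuous, and $v_t\to\bar x$ as $t\to\infty$. Moreover, for $h\in\operatorname{dom}B$,*

$$\langle h-v_t,Jx_0-Jv_t\rangle\le t\,|Bh|\,\|h-v_t\|, \tag{2.4}$$

$$\phi(v_t,x_0)\le\phi(h,x_0)+t^2|Bh|^2/\mu, \tag{2.5}$$

$$\mu\|v_t-\bar x\|^2\le\phi(\bar x,x_0)-\phi(v_t,x_0). \tag{2.6}$$

*Proof.* Since $(Jx_0-Jv_t)/t\in Bv_t$, monotonicity gives (2.4). By (2.2),

$$\phi(h,v_t)+\phi(v_t,x_0)\le\phi(h,x_0)+2t|Bh|\,\|h-v_t\|.$$

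Together with (1.1), this gives (2.5) and (2.6). Taking $h=q$ and using (2.1), we get $\|v_t\|\le\|x_0\|+2\|q\|$, and hence $\|Jx_0-Jv_t\|\le R$.

Monotonicity at $v_s$ and $v_t$ gives

$$\langle v_s-v_t,Jv_s-Jv_t\rangle\le(1-s/t)\langle v_s-v_t,Jx_0-Jv_t\rangle,$$

so $\mu\|v_s-v_t\|\le|1-s/t|R$. Finally, $|Bv_t|\le R/t$, so all weak sequential cluster points as $t\to\infty$ lie in $K$. Hence $\liminf_t\phi(v_t,x_0)\ge\phi(\bar x,x_0)$, and (2.6) gives $v_t\to\bar x$. □

Our lower bounds use only the following property of the iteration.

**Definition 2.5.** Let $\theta>0$. A sequence $\{x_n\}_{n\ge1}$ is a *$\theta$-hybrid sequence for $B$ from $x_0$* if, for all $n\ge1$ and all $v^*\in Bv$,

$$\langle x_k-v,v^*\rangle\ge\theta\|v^*\|^2\quad(1\le k<n)\quad\Longrightarrow\quad\phi(x_n,x_0)\le\phi(v,x_0). \tag{2.7}$$

It is a *hybrid sequence* if this holds for some $\theta$. The property is preserved when $\theta$ is increased.

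**Lemma 2.6.** *Let $A$ satisfy (1.2) with $K\ne\emptyset$, and let $0<\lambda_n\le\mu\alpha$ and $0\le\beta_n\le1$. Then (1.4) is well defined, $K\subset C_n$ for all $n$, and $\{x_n\}$ is an $\alpha$-hybrid sequence for $B=A+N_C$.*

*Proof.* Let $v^*\in Bv$, and omit the index $k$ from $x_k,w_k,\lambda_k$. Lemma 2.1 and (2.2) give

$$\phi(v,w)\le\phi(v,x)-\phi(w,x)+2\lambda\langle v-w,Ax\rangle.$$

Since $v^*-Av\in N_C(v)$, (1.2) and Young's inequality give

$$\begin{aligned}
\langle v-w,Ax\rangle&\le\langle v-x,Ax-Av\rangle+\langle x-w,Ax-Av\rangle+\langle v-w,v^*\rangle\\
&\le\frac{\|x-w\|^2}{4\alpha}+\langle v-w,v^*\rangle\\
&\le\frac{\|x-w\|^2}{2\alpha}-\langle x-v,v^*\rangle+\alpha\|v^*\|^2 .
\end{aligned}$$

Because $\lambda\le\mu\alpha$, it follows that

$$\phi(v,w_k)\le\phi(v,x_k)-2\lambda_k\big(\langle x_k-v,v^*\rangle-\alpha\|v^*\|^2\big).$$

Convexity of the squared dual norm gives $\phi(v,z_k)\le\beta_k\phi(v,x_k)+(1-\beta_k)\phi(v,w_k)$. Thus the hypothesis of (2.7), with $\theta=\alpha$, implies $v\in C_n$. Taking $v^*=0$ shows inductively that $K\subset C_n$. Since $x_n$ minimizes $\phi(\cdot,x_0)$ over the closed convex set $C_n$, (2.7) follows. □

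The same argument applies if $x_n$ is the projection of $x_0$ onto any closed convex set lying between $C_n$ and $C$. Our lower bounds therefore also cover the CQ variant, the deletion of old cuts, and parameters chosen adaptively in the stated ranges.

**Lemma 2.7.** *In Lemma 2.6, fix admissible parameters. For each $L>0$ there is a null sequence $\{\eta_n\}$ with the following property. If $\|x_0\|\le L$ and $n\ge1$, then some $h\in\operatorname{dom}B$ satisfies*

$$|Bh|\le\eta_n,\qquad\phi(h,x_0)\le\phi(x_n,x_0)+\eta_n. \tag{2.8}$$

*Consequently, $x_n\to\bar x=\Pi_Kx_0$.*

*Proof.* By Lemma 2.1, $\phi(x_n,x_0)$ is nondecreasing, and

$$\sum_{k\ge1}\phi(x_{k+1},x_k)\le\phi(\bar x,x_0),\qquad\phi(\bar x,x_n)\le\phi(\bar x,x_0)-\phi(x_n,x_0). \tag{2.9}$$

All the estimates that follow are uniform for $\|x_0\|\le L$. The iterates are bounded, and some $k\le n$ satisfies

$$\phi(x_{k+1},z_k)\le\phi(x_{k+1},x_k)=O(1/n).$$

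Hence $\|x_k-z_k\|=O(n^{-1/2})$. It follows that $Jx_k-Jw_k=(Jx_k-Jz_k)/(1-\beta_k)$ tends to zero as $n\to\infty$, and so does $x_k-w_k$. Since

$$(Jx_k-Jw_k)/\lambda_k+Aw_k-Ax_k\in Bw_k,$$

we may take $h=w_k$. Now (2.5) and (2.9) give

$$\phi(\bar x,x_n)\le\phi(\bar x,x_0)-\phi(v_t,x_0)+\eta_n+t^2\eta_n^2/\mu .$$

Let $n\to\infty$ and then $t\to\infty$. □

## 3. Main Results

We first show that accumulating cuts cannot carry the iterates far beyond the resolvent path.

**Theorem 3.1.** *Let $B$ be maximal monotone, let $q\in B^{-1}0$, and let $\{x_n\}$ be a $\theta$-hybrid sequence from $x_0$. Put $R=2(\|x_0\|+\|q\|)$. Then*

$$\phi(x_{n+1},x_0)\le\phi(J_tx_0,x_0)+\frac{2\theta R^2n}{t},\quad\forall n\ge0,\ t>0. \tag{3.1}$$

*Consequently, for every $h\in\operatorname{dom}B$,*

$$\phi(x_{n+1},x_0)\le\phi(h,x_0)+3\mu^{-1/3}\big(\theta R^2n\,|Bh|\big)^{2/3}. \tag{3.2}$$

*Proof.* Fix $t$, and denote the right side of (3.1) by $b_n$. We use induction on $n$. For $n=0$, the hypothesis of (2.7) is empty, so $\phi(x_1,x_0)\le b_0$.

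Suppose that $\phi(x_k,x_0)\le b_{k-1}$ for $1\le k\le n$. If $b_n\ge\phi(\bar x,x_0)$, apply (2.7) to $(v,v^*)=(\bar x,0)$.

Otherwise, Lemma 2.4 and the intermediate value theorem give $s\ge t$ with $\phi(v_s,x_0)=b_n$. Put $v^*=(Jx_0-Jv_s)/s\in Bv_s$. For $1\le k\le n$, (2.2) yields

$$\begin{aligned}
2s\langle x_k-v_s,v^*\rangle&=\phi(x_k,v_s)+\phi(v_s,x_0)-\phi(x_k,x_0)\\
&\ge b_n-b_{n-1}=\frac{2\theta R^2}{t}\ge2\theta s\|v^*\|^2 .
\end{aligned}$$

Hence (2.7) gives $\phi(x_{n+1},x_0)\le\phi(v_s,x_0)=b_n$. This proves (3.1). To obtain (3.2), insert (2.5) and take the infimum over $t$. □

**Theorem 3.2.** *Let $A:C\to E^*$ be $\alpha$-inverse-strongly monotone. Suppose that $C$ contains the closed ball of radius $\rho>0$ about some $q\in\mathrm{VI}(A,C)$, and let $0<D<d(E)$. Then there is $x_0$ with $\|x_0-q\|=\rho$ such that, for all admissible parameters, (1.4) satisfies*

$$\|x_{n+1}-x_0\|^3\le\frac{167\,\rho\,(\rho+2\|q\|)^2}{\mu^3}\cdot\frac n{D^2},\quad\forall n\ge0. \tag{3.3}$$

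*Proof.* Since $q$ is an interior point, $Aq=0$. Steps 1 and 2 use only this equality and (1.2) on the ball. They show that

$$\eta:=\inf_{\|h-q\|=\rho}\|Ah\|\le\frac{8\rho}{\alpha\mu\,d(E)^2}, \tag{3.4}$$

where the right side is zero if $d(E)=\infty$. In those two steps we translate so that $q=0$, and we assume $\eta>0$.

*Step 1. We construct a local inverse of $A$.*

For $y\in E^*$, let $g(y)$ solve the variational inequality for $A-y$ on the ball of radius $\rho$. Adding two such inequalities gives

$$\langle g(y)-g(y'),y-y'\rangle\ge\alpha\|Ag(y)-Ag(y')\|^2. \tag{3.5}$$

The variational inequality and $\langle g(y),Ag(y)\rangle\ge0$ also give

$$\rho\|y-Ag(y)\|=\langle g(y),y-Ag(y)\rangle\le\rho\|y\|.$$

Thus $\|Ag(y)\|\le2\|y\|$. If $\|y\|<\eta/2$, then $g(y)$ is not on the sphere, and so $Ag(y)=y$.

*Step 2. We estimate the cotype constant of $E^*$.*

Let $Y=\sum\epsilon_iy_i$ be a finite random sum in $E^*$, scaled so that $\mathbb E\|Y\|^2=\eta^2/16$. Let $Y^i$ be obtained by reversing $\epsilon_i$. By Markov's inequality, with probability at least $1/2$ both $Y$ and $Y^i$ have norm less than $\eta/2$. Since $Y-Y^i=2\epsilon_iy_i$, (3.5) gives

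$$\frac{\rho\eta}4\ge\mathbb E\langle g(Y),Y\rangle=\frac14\sum_i\mathbb E\langle g(Y)-g(Y^i),Y-Y^i\rangle\ge\frac\alpha2\sum_i\|y_i\|^2 .$$

By homogeneity, every finite family satisfies

$$\sum\|y_i\|^2\le\frac{8\rho}{\alpha\eta}\,\mathbb E\|Y\|^2 .$$

Repeated use of (2.3) gives $\mathbb E\|Y\|^2\le\mu^{-1}\sum\|y_i\|^2$. Lemma 2.3 and $d(E)=d(E^*)$ now prove (3.4).

*Step 3. We choose the initial point.*

Return to the original coordinates. By (3.4), some $x_0$ on the sphere satisfies $\alpha\|Ax_0\|\le8\rho/(\mu D^2)$. Apply (3.2) with $h=x_0$ and $\theta=\alpha$, and use (1.1). This gives

$$\|x_{n+1}-x_0\|^3\le3^{3/2}\mu^{-2}\alpha R^2n\|Ax_0\|.$$

Since $R\le2(\rho+2\|q\|)$ and $32\cdot3^{3/2}<167$, we obtain (3.3). □

We next measure the best performance that any operator permits. Take $C=E$. Let $N(E)$ be the least $n$ for which there are an inverse-strongly monotone $A$ with $A^{-1}0=\{0\}$ and admissible parameters such that

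$$\|x_{n+1}\|\le\tfrac12\quad\text{whenever }\|x_0\|=1.$$

If there is no such $n$, put $N(E)=\infty$.

**Theorem 3.3.** *Every 2-uniformly convex and uniformly smooth $E$ satisfies*

$$\frac{\mu^3}{1336}\,d(E)^2\le N(E)\le\frac{2^{17}}{\mu^2}\,d(E)^4. \tag{3.6}$$

*For $1<p<2$ and $m\ge2$,*

$$\frac{(p-1)^3}{1336}\,m^{2/p-1}\le N(\ell_p^m)\le\frac{2^{16}}{(p-1)^2}\,m^{2/p-1}. \tag{3.7}$$

*Proof.* Both lower bounds follow from Theorem 3.2 with $q=0$, $\rho=1$, and $D\uparrow d(E)$. We prove the upper bounds in three steps.

*Step 1. We estimate the depth of the cuts.*

Suppose that $A$ is 1-inverse-strongly monotone, that $A^{-1}0=\{0\}$, and that for some $D\ge1$,

$$\langle x,Ax\rangle\ge\frac{\|x\|^2}{2D^2}\quad\text{for }\|x\|\le1. \tag{3.8}$$

Take $\lambda_n=\lambda=\mu/4$ and $\beta_n=0$. Let $\|x_0\|=1$, and suppose that $\|x_{N+1}\|>1/2$. We shall bound $N$.

The numbers

$$\Delta_n=1-\phi(x_n,x_0)=2\langle x_n,Jx_0\rangle-\|x_n\|^2$$

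are nonincreasing. By (2.9), they satisfy $\|x_n\|^2\le\Delta_n\le\min\{1,2\|x_n\|\}$. Hence $1/8\le\|x_n\|\le1$ for $n\le N$. By (2.3), (1.2), and (3.8),

$$\|w_n\|^2\le\|x_n\|^2-2\lambda\langle x_n,Ax_n\rangle+\frac{\lambda^2}\mu\|Ax_n\|^2\le\Big(1-\frac\lambda{2D^2}\Big)\|x_n\|^2 .$$

Therefore

$$\|x_n\|-\|w_n\|\ge\gamma:=\frac\mu{128D^2},\quad1\le n\le N. \tag{3.9}$$

*Step 2. We treat a general space.*

Assume $d(E)<\infty$ and let $D>d(E)$. Choose an inner product whose norm satisfies $D^{-1}\|x\|\le|x|\le\|x\|$, and define $A$ by $\langle y,Ax\rangle=(y\,|\,x)$. Then $\|Ax\|\le|x|$, so Step 1 applies.

Since $\phi(x_{n+1},w_n)\le\phi(x_{n+1},x_n)$, (2.1) and (3.9) give $\gamma\le2\phi(x_{n+1},x_n)^{1/2}$. By (2.9),

$$N\le4/\gamma^2=2^{16}D^4/\mu^2 .$$

Thus $N(E)\le2^{16}D^4/\mu^2+1$. Letting $D\downarrow d(E)$ proves (3.6).

*Step 3. We construct an operator of optimal order on $\ell_p^m$.*

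Put $D^2=m^{2/p-1}$ and $\tau=m^{-1/p}$. Define

$$\psi(0)=\psi'(0)=0,\qquad\psi''(s)=\max\{|s|,\tau\}^{p-2},\qquad\Psi(x)=\sum_{i=1}^m\psi(x(i)),$$

and let $A=D^{-2}\nabla\Psi$. The function $D^{-2}\psi'$ is strictly increasing and 1-Lipschitz. Hence $A^{-1}0=\{0\}$, and with $p'=p/(p-1)$,

$$\langle x-y,Ax-Ay\rangle\ge\|Ax-Ay\|_2^2\ge\|Ax-Ay\|_{p'}^2 .$$

To check (3.8), let $\|x\|\le1$ and put $b_i=\max\{|x(i)|,\tau\}$. Then $\sum b_i^p\le2$ and $\langle x,\nabla\Psi(x)\rangle\ge\sum x(i)^2b_i^{p-2}$. Hölder's inequality gives

$$\|x\|^2\le\Big(\sum x(i)^2b_i^{p-2}\Big)\Big(\sum b_i^p\Big)^{(2-p)/p}\le2\langle x,\nabla\Psi(x)\rangle .$$

So Step 1 applies again.

By (2.2), the inequality $\phi(x_{n+1},w_n)\le\phi(x_{n+1},x_n)$ says that

$$2\lambda\langle x_{n+1}-x_n,Ax_n\rangle\le-\phi(x_n,w_n).$$

Thus (2.1) and (3.9) give

$$\langle x_{n+1}-x_n,\nabla\Psi(x_n)\rangle\le-\frac{D^2\gamma^2}{2\lambda}=-\frac\mu{2^{13}D^2}. \tag{3.10}$$

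Write $\mathcal D_F(y,x)=F(y)-F(x)-\langle y-x,\nabla F(x)\rangle$ and $\Phi=\|\cdot\|^p$. Since $\psi''(s)\le|s|^{p-2}$ and $\mu=p-1$, the function $\Phi/(p\mu)-\Psi$ is convex and nonnegative. Convexity of $s\mapsto s^{2/p}$ gives

$$\phi(y,x)\ge\tfrac2p\|x\|^{2-p}\mathcal D_\Phi(y,x).$$

As $\|x_n\|\ge1/8$, we conclude that

$$\mathcal D_\Psi(x_{n+1},x_n)\le\frac1{p\mu}\mathcal D_\Phi(x_{n+1},x_n)\le\frac4\mu\,\phi(x_{n+1},x_n). \tag{3.11}$$

Add (3.10) and (3.11), and sum over $n\le N$. Using (2.9) and $\Psi(x_1)\le1/\mu$, we obtain

$$0\le\Psi(x_{N+1})\le\frac5\mu-\frac{N\mu}{2^{13}D^2}.$$

Hence $N(\ell_p^m)\le5\cdot2^{13}D^2/\mu^2+1$, which proves (3.7). □

By (3.7), the exponent 2 in the lower bound of (3.6) cannot be increased. We do not know whether the exponent 4 in the general upper bound can be lowered.

We now look for a single initial point which is slow at all large times. Call a maximal monotone operator $B$ *unstable* if there are $\rho,\ell>0$ with the following two properties.

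(U1) The set $K=B^{-1}0$ is nonempty and lies in the ball of radius $\ell$ about the origin.

(U2) For all $q\in K$, $\nu\in E^*$, and $\eta>0$, there is $h$ with

$$\|h\|\le\ell,\qquad\|h-q\|\ge\rho,\qquad|Bh|\le\eta,\qquad|\langle h-q,\nu\rangle|\le\eta .$$

**Theorem 3.4.** *Let $B$ be unstable, and let $\{\varepsilon_n\}$ be a positive null sequence. Then there are points $x_0$, arbitrarily close to $K$, such that every hybrid sequence for $B$ from $x_0$ satisfies*

$$\operatorname{dist}(x_n,K)\ge\varepsilon_n\quad\text{for all sufficiently large }n. \tag{3.12}$$

*If $K=\{q\}$, such points are dense in $E$. In that case there is also a residual set of points from which every hybrid sequence satisfies $\limsup_n\|x_n-q\|/\varepsilon_n=\infty$.*

*Proof. Step 1. We show that a suitably placed approximate zero delays the iteration.*

Fix $L\ge\ell$ and $\delta>0$. We claim that there is $e>0$ such that, for each $N$, some $\eta>0$ has the following property. Suppose that $\|x_0\|,\|h\|\le L$, that $|Bh|\le\eta$, and that

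$$\langle h-\bar x,Jx_0-J\bar x\rangle\ge\delta,\qquad\bar x=\Pi_Kx_0. \tag{3.13}$$

Then every $N$-hybrid sequence from $x_0$ satisfies $\operatorname{dist}(x_n,K)\ge e$ for $1\le n\le N$. Note that $e$ does not depend on $N$.

By (2.1), (2.6), and (2.7), all $v_t$ and $x_n$ have norm at most $3L$. Uniform continuity of $J$ gives $\gamma=\gamma(L,\delta)>0$ such that, under (3.13),

$$\|v_t-\bar x\|\le\gamma\quad\Longrightarrow\quad\langle h-v_t,Jx_0-Jv_t\rangle>\delta/2 .$$

Given $N$, put $t=64L^2N^2/(\mu\gamma^2)$ and $\eta=\delta/(8Lt)$. By (2.4), the last pairing is at most $4Lt\eta=\delta/2$. Hence $\|v_t-\bar x\|>\gamma$.

Now (2.6) and (3.1), with $R\le4L$, give

$$\phi(q,x_0)-\phi(x_n,x_0)\ge\mu\gamma^2-\frac{32L^2N^2}t=\frac{\mu\gamma^2}2,\quad q\in K,\ n\le N.$$

The function $\phi(\cdot,x_0)$ is $8L$-Lipschitz on the ball of radius $3L$. The claim follows with $e=\mu\gamma^2/(16L)$.

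*Step 2. We find such approximate zeros at every scale.*

Let $\sigma(\nu)=\max_{q\in K}\langle q,\nu\rangle$ and $\kappa=\mu\rho^2/(256\ell^2)$. Since $\rho\le2\ell$, we have $\kappa\le1/64$.

Let $U\subset E^*$ be a closed ball with center $\nu_0$ and radius $s$, and let $\eta>0$. We claim that there are a closed ball $U'\subset U$ of radius $\kappa s$ and a point $h$, with $\|h\|\le\ell$ and $|Bh|\le\eta$, such that

$$\langle h,\nu\rangle-\sigma(\nu)\ge2\ell\kappa s,\quad\forall\nu\in U'. \tag{3.14}$$

We perturb $\sigma$ by a squared norm, as in smooth variational principles [20]. Put

$$M=\frac{4\ell}s,\qquad\tau=\frac{\mu\rho}{4M}\le\frac s8,\qquad\xi=\frac{\tau\rho}{12},\qquad F(\nu)=\sigma(\nu)-M\|\nu-\nu_0\|^2 .$$

Since $\sigma$ is $\ell$-Lipschitz, $F$ is bounded above. Choose $\nu_1$ with $F(\nu_1)\ge\max\{F(\nu_0),\sup F-\xi\}$. Then $\|\nu_1-\nu_0\|\le\ell/M=s/4$. By (2.3), for every $y\in E^*$,

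$$\sigma(\nu_1+y)+\sigma(\nu_1-y)\le2\sigma(\nu_1)+\frac{2M}\mu\|y\|^2+2\xi .$$

Choose $q\in K$ with $\langle q,\nu_1\rangle=\sigma(\nu_1)$. Since $\sigma(\nu_1-y)\ge\langle q,\nu_1-y\rangle$, we get

$$\sigma(\nu_1+y)\le\langle q,\nu_1+y\rangle+\frac{2M}\mu\|y\|^2+2\xi .$$

Take $h$ from (U2), applied to $q$, $\nu_1$, and $\min\{\eta,\xi\}$. Take $y$ of norm $\tau$ with $\langle h-q,y\rangle\ge\tau\rho$. Then

$$\langle h,\nu_1+y\rangle-\sigma(\nu_1+y)\ge\tau\rho-\frac{2M\tau^2}\mu-3\xi=\frac{\tau\rho}4=4\ell\kappa s.$$

The left side of (3.14) is $2\ell$-Lipschitz in $\nu$. The ball of radius $\kappa s$ about $\nu_1+y$ therefore has the required properties.

*Step 3. We construct the slow initial point.*

For $\nu\in E^*$, choose $q_\nu\in K$ with $\langle q_\nu,\nu\rangle=\sigma(\nu)$, and put $x(\nu)=J^{-1}(Jq_\nu+\nu)$. By Lemma 2.1, $\Pi_Kx(\nu)=q_\nu$. For $x_0=x(\nu)$, the pairing in (3.13) is thus $\langle h,\nu\rangle-\sigma(\nu)$.

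Let $U_0$ be any closed ball of radius $s>0$ in $E^*$. Choose $L\ge\ell$ such that $\|x(\nu)\|\le L$ on $U_0$. For $k\ge1$, let $e_k$ be the number given by Step 1 for $\delta_k=2\ell\kappa^ks$. Choose integers $N_0<N_1<\cdots$ such that $\varepsilon_n\le e_k$ for $n>N_{k-1}$. Let $\eta_k$ be given by Step 1 for $\delta_k$ and $N_k$.

Applying Step 2 successively with $\eta_1,\eta_2,\dots$ produces nested closed balls $U_k$ of radii $\kappa^ks$. Let $\nu$ be their common point, and put $x_0=x(\nu)$. If $\{x_n\}$ is $\theta$-hybrid and $N_k\ge\theta$, then

$$\operatorname{dist}(x_n,K)\ge e_k\ge\varepsilon_n,\quad N_{k-1}<n\le N_k .$$

This proves (3.12). Since $\|x(\nu)-q_\nu\|\le\|\nu\|/\mu$, a small ball $U_0$ about the origin gives $x_0$ close to $K$.

*Step 4. We treat the case $K=\{q\}$.*

Here $\nu\mapsto x(\nu)$ is a homeomorphism of $E^*$ onto $E$, so the points of Step 3 are dense.

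Let $O_m$ be the interior of the set of $x_0$ from which every $m$-hybrid sequence satisfies $\|x_n-q\|\ge m\varepsilon_n$ for some $n\ge m$. Given $U_0$, choose $N\ge m$ with $m\varepsilon_N\le e_1$. One application of Steps 1 and 2 shows that $x(U_0)$ meets $O_m$. Hence each $O_m$ is open and dense, and $\bigcap_mO_m$ is the required residual set. □

Suppose that $B^{-1}0=\{q\}$. We call $B$ *well posed* if every bounded sequence $\{h_j\}$ with $|Bh_j|\to0$ converges strongly to $q$.

**Corollary 3.5.** *Let $C$ be closed and convex, and let $A:C\to E^*$ be inverse-strongly monotone with $\mathrm{VI}(A,C)=\{q\}$. Fix admissible parameters.*

*(i) If $A+N_C$ is well posed, then (1.4) converges uniformly for $x_0$ in bounded sets, and it has a rate.*

*(ii) Otherwise, all the conclusions of Theorem 3.4 hold for (1.4), and it has no rate.*

*Proof.* (i) For $\|x_0\|\le L$, the points $h$ in (2.8) are uniformly bounded. By well-posedness they tend uniformly to $q$. By (2.8) and (2.9),

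$$\mu\|x_n-q\|^2\le\phi(q,x_0)-\phi(h,x_0)+\eta_n.$$

Hence $a_n(L):=\sup_{\|x_0\|\le L}\|x_n-q\|\to0$. A rate is given by $\varepsilon_n=1/n+\sum_{L=1}^\infty2^{-L}\min\{1,a_n(L)\}$.

(ii) There is a bounded sequence with $|Bh_j|\to0$ and $\inf_j\|h_j-q\|>0$. By Lemma 2.2 it converges weakly to $q$, so $B$ is unstable. Applying (3.12) to $\sqrt{\varepsilon_n}$ excludes any proposed rate $\varepsilon_n$. □

**Corollary 3.6.** *Suppose that $E$ is not isomorphic to a Hilbert space. Let $A:C\to E^*$ be inverse-strongly monotone, with $K=\mathrm{VI}(A,C)$ nonempty and bounded. Assume that $C$ contains the closed $\rho$-neighborhood of $K$ for some $\rho>0$, as it does when $C=E$. Then for every positive null sequence $\{\varepsilon_n\}$ there is $x_0\in C$ from which (1.4) satisfies (3.12) for all admissible parameters.*

*Proof.* Fix $q\in K$ and $\nu\in E^*$. The mapping $\widetilde Ah=Ah+\langle h-q,\nu\rangle\nu$ vanishes at $q$. It is inverse-strongly monotone, being a sum of two such mappings. By (3.4), there are $h_j$ with $\|h_j-q\|=\rho$ and $\widetilde Ah_j\to0$. Therefore

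$$\alpha\|Ah_j\|^2+\langle h_j-q,\nu\rangle^2\le\langle h_j-q,\widetilde Ah_j\rangle\longrightarrow0 .$$

So $A+N_C$ is unstable, and Theorem 3.4 applies. □

**Corollary 3.7.** *For a 2-uniformly convex and uniformly smooth $E$, the following are equivalent.*

*(i) $E$ is isomorphic to a Hilbert space.*

*(ii) $N(E)<\infty$.*

*(iii) For some inverse-strongly monotone $A:E\to E^*$ with a nonempty bounded zero set, and some admissible parameters, (1.4) with $C=E$ has a rate.*

*Proof.* By (3.6), (i) and (ii) are equivalent. By Corollary 3.6, (iii) implies (i). If (i) holds, the operator in Step 2 of Theorem 3.3 is well posed, so Corollary 3.5 gives (iii). □

*Remark 3.8.* Operators with a unique zero exist on every separable $E$. An example is $Ax=\sum_i2^{-i}\langle x,\nu_i\rangle\nu_i$, where the unit functionals $\nu_i$ separate points.

Boundedness of $K$ cannot simply be omitted from Corollary 3.6. For $Ax=\langle x,\nu\rangle\nu$ with $\|\nu\|=1$, we have $\operatorname{dist}(h,K)=\|Ah\|$. Then (2.8) and (2.9) give uniform convergence on bounded sets, and hence a rate, in every $E$.

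## 4. Application

The first two applications concern constraint sets with empty interior. For them, the following estimate takes the place of (3.4).

**Lemma 4.1.** *Let $A$ satisfy (1.2), and let $q\in C$. Let $\xi_1,\dots,\xi_k$ be independent, finitely valued random vectors such that $X=q+\sum\xi_i$ always lies in $C$. Then*

$$\alpha^2\,\mathbb E\|AX-Aq\|^2\le4\sum_i\mathbb E\|\xi_i\|^2+\|\mathbb EX-q\|^2 .$$

*Proof.* Let $X^i$ be obtained from $X$ by replacing $\xi_i$ with an independent copy $\xi_i'$. By symmetry and the Lipschitz property of $A$,

$$\mathbb E\langle\xi_i-\mathbb E\xi_i,AX-Aq\rangle=\tfrac12\mathbb E\langle\xi_i-\xi_i',AX-AX^i\rangle\le\tfrac2\alpha\mathbb E\|\xi_i\|^2 .$$

Put $u=(\mathbb E\|AX-Aq\|^2)^{1/2}$. Then (1.2) gives

$$\alpha u^2\le\mathbb E\langle X-q,AX-Aq\rangle\le\tfrac2\alpha\sum_i\mathbb E\|\xi_i\|^2+\|\mathbb EX-q\|\,u.$$

Multiply by $\alpha$ and apply Young's inequality to the last term. □

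### 4.1. Complementarity Problem

Let $C$ be the positive cone of $L_p$. Then $\mathrm{VI}(A,C)$ consists of the solutions of

$$q\ge0,\qquad Aq\ge0,\qquad\langle q,Aq\rangle=0. \tag{4.1}$$

This is an instance of the problem considered in [8, Section 4.1].

**Theorem 4.2.** *Let $E$ be an infinite-dimensional $L_p$ space, $1<p<2$, and let $C$ be its positive cone. Let $A:C\to E^*$ be inverse-strongly monotone, and suppose that the solution set $K$ of (4.1) is nonempty and bounded. Then for every positive null sequence $\{\varepsilon_n\}$ there is $x_0\in E$ from which (1.4) satisfies (3.12) for all admissible parameters.*

*Proof.* Choose nonnegative unit vectors $e_{m,i}$, for $m\ge1$ and $1\le i\le m^2$, with pairwise disjoint supports. Let $S_m$ be the union of the supports in the $m$th group. Then $\|1_{S_m}\nu\|\to0$ for every $\nu\in E^*$.

Fix $q\in K$, and put

$$X=q+m^{-1/p}\sum_{i=1}^{m^2}b_ie_{m,i},$$

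where the $b_i$ are independent Bernoulli variables with mean $1/m$. Lemma 4.1 gives

$$\alpha^2\,\mathbb E\|AX-Aq\|^2\le4m^{1-2/p}+m^{2/p-2}\longrightarrow0 .$$

Also, $\|X-q\|^p=m^{-1}\sum b_i$ has mean 1 and variance at most $1/m$. We can therefore select values $h_m$ of $X$ with $\|h_m-q\|\to1$ and $Ah_m\to Aq$. Since $h_m-q$ is supported in $S_m$, it tends weakly to zero.

By (4.1), the function $(1-1_{S_m})Aq$ is nonnegative and has zero pairing with $h_m$. Its negative therefore belongs to $N_C(h_m)$. Hence

$$|(A+N_C)h_m|\le\|Ah_m-Aq\|+\|1_{S_m}Aq\|\longrightarrow0 .$$

Thus $A+N_C$ is unstable, with $\rho=1/2$ and $\ell=2+\sup_{q\in K}\|q\|$. Theorem 3.4 completes the proof. □

For $p=2$ the conclusion fails, since $A=I$ gives a well-posed problem.

### 4.2. Box Constraints

For a box, the existence of a rate depends only on the position of the solution.

**Theorem 4.3.** *Let $E=L_p(0,1)$, $1<p<2$, and let $C=\{x:|x|\le1\text{ a.e.}\}$. Let $A:C\to E^*$ be inverse-strongly monotone with $\mathrm{VI}(A,C)=\{q\}$. Then (1.4), with admissible parameters, has a rate if and only if $|q|=1$ almost everywhere.*

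*Proof.* By Corollary 3.5, it suffices to decide whether $B=A+N_C$ is well posed.

Suppose that $|q|=1$ almost everywhere and that $|Bh_j|\to0$. Then $h_j\rightharpoonup q$ by Lemma 2.2, and

$$\|h_j-q\|^p\le2^{p-1}\int|h_j-q|=2^{p-1}\int q\,(q-h_j)\longrightarrow0 .$$

So $B$ is well posed.

Otherwise, for some $\rho>0$ the set $\{|q|\le1-\rho\}$ has measure $s>0$. Divide it into $m$ sets $S_i$ of equal measure, and put $X=q+\rho\sum\epsilon_i1_{S_i}$. Then $\|X-q\|=\rho s^{1/p}$, and Lemma 4.1 gives $\mathbb E\|AX-Aq\|^2=O(m^{1-2/p})$.

Both $X$ and $2q-X$ lie in $C$, so $\langle X-q,Aq\rangle=0$. It follows that $-Aq\in N_C(X)$, and thus $|BX|\le\|AX-Aq\|$. Letting $m\to\infty$ shows that $B$ is not well posed. □

### 4.3. Zeros of Maximal Monotone Operators

In [8, Theorem 4.2], take $C=E$, $A=0$, $f=0$, and $S=I$. The resulting scheme is (1.4) with its first equation replaced by

$$w_n=J_rx_n, \tag{4.2}$$

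where $r>0$ and $J_r$ is the resolvent of a maximal monotone operator $B$.

**Theorem 4.4.** *Let $B$ be maximal monotone with $B^{-1}0=\{q\}$, and let $0\le\beta_n\le1-\delta$ for some $\delta>0$. If $B$ is well posed, then the scheme (4.2) converges to $q$ uniformly on bounded sets of initial points and has a rate. Otherwise it still converges to $q$ from every initial point, but all the conclusions of Theorem 3.4 hold.*

*Proof.* Let $v^*\in Bv$. Monotonicity, (2.2), and Young's inequality give

$$\begin{aligned}
\phi(v,w_n)&\le\phi(v,x_n)-\mu\|x_n-w_n\|^2+2r\langle v-w_n,v^*\rangle\\
&\le\phi(v,x_n)-2r\Big(\langle x_n-v,v^*\rangle-\frac r{2\mu}\|v^*\|^2\Big).
\end{aligned}$$

As in Lemma 2.6, the sequence is well defined and is $\theta$-hybrid with $\theta=r/(2\mu)$. The proof of Lemma 2.7 applies because $(Jx_n-Jw_n)/r\in Bw_n$. The argument of Corollary 3.5 now gives both assertions. □
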